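# How far can four-operator splitting overshoot? Sharp bounds without multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the iterates of splitting algorithms for $0\in A_1x+A_2x+Bx+Cx$ involve a multiplier. This multiplier can be arbitrarily large, or fail to exist, even when $B+C$ is strongly monotone. We ask how large the primal iterates can then become. For two algorithms of Chen and Tang, we prove that the worst-case size of the $n$th iterate in dimension $d$ has exact order $\min\{d,\log n\}$. Consequently, if zero merely lies in the closure of the range of the sum, the primal iterates converge in finite dimension but can be unbounded in infinite dimension. The same results hold for the Douglas–Rachford algorithm. We give applications to finite sums of maximally monotone operators and to Minkowski sums of convex sets.

## 1. Introduction

Splitting algorithms solve a monotone inclusion by treating its terms separately, so their behaviour depends on the terms and not only on their sum. Let $\mathcal H$ be a real Hilbert space. Let $A_1,A_2:\mathcal H\to2^{\mathcal H}$ be maximally monotone, let $B$ be monotone and $L$-Lipschitz, and let $C$ be $\beta$-cocoercive, with $L,\beta>0$. Consider the problem
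$$\text{find } x\in\mathcal H\ \text{ such that }\ 0\in A_1x+A_2x+Bx+Cx.\tag{1.1}$$

Extending a method of Rieger and Tam [2], Chen and Tang [1] introduced the backward-semi-forward-reflected-backward algorithm
$$\begin{cases}x_{n+1}=J_{\gamma A_1}z_n\\ y_{n+1}=J_{\gamma A_2}\big(2x_{n+1}-z_n-\gamma(2By_n-By_{n-1}+Cy_n)\big)\\ z_{n+1}=z_n+y_{n+1}-x_{n+1}.\end{cases}\tag{1.2}$$
Extending a method of Ryu and Vũ [3], they also studied the semi-forward-reflected-Douglas–Rachford algorithm (see also [4])
$$\begin{cases}x_{n+1}=J_{\gamma A_2}\big(x_n-\gamma u_n-\gamma(2Bx_n-Bx_{n-1}+Cx_n)\big)\\ y_{n+1}=J_{\lambda A_1}(2x_{n+1}-x_n+\lambda u_n)\\ u_{n+1}=u_n+\lambda^{-1}(2x_{n+1}-x_n-y_{n+1}).\end{cases}\tag{1.3}$$
The remaining algorithm of [1] coincides with (1.2) when $B$ is affine.

The analysis in [1] bounds the iterates through a solution $\bar x$ and a *multiplier* $\bar u\in A_1\bar x$ with $-\bar u\in(A_2+B+C)\bar x$. The test problem of [1], projection onto a Minkowski sum, exposes two limitations of such a bound.

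(i) The multiplier is not controlled by the solution. In that problem it records a decomposition of the projection into summands. For two nearly parallel lines in the plane, the projection is the identity, but the summands are huge.

(ii) The multiplier may not exist, because a Minkowski sum need not be closed.

This suggests a question. *If (1.1) is well conditioned, how far can cancellation between $A_1$ and $A_2$ drive the primal iterates $x_n,y_n$?*

Suppose, for instance, that $B+C$ is strongly monotone. Take any $g\in(A_1+A_2+B+C)x^\circ$, where $x^\circ$ need not be a solution. We prove that
$$\|x_n-x^\circ\|\le\kappa\big(D+\|g\|\min\{\dim\mathcal H,\log n\}\big),$$
where $D$ measures the initial error relative to this reference point. We also prove that the factor $\min\{\dim\mathcal H,\log n\}$ is optimal. Table 1 lists the closest earlier results. We know of no earlier sharp bound of this kind, even for the Douglas–Rachford algorithm.

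**Table 1.** Related results on splitting algorithms.

| Work | Setting | Conclusion |
|---|---|---|
| [1–4] | A multiplier exists | Weak convergence, with bounds involving the multiplier |
| Davis and Yin [5] | Douglas–Rachford, strong convexity, a multiplier exists | Rates involving the multiplier |
| Bauschke and Combettes [6] | Dykstra-like method | No multiplier needed for subdifferentials; one is assumed for general operators |
| Ryu, Liu and Yin [7] | Douglas–Rachford, convex functions on $\mathbb R^d$, strong duality | Asymptotics of objective values without multipliers |
| Burachik et al. [8] | Douglas–Rachford, uniform monotonicity, a shifted problem is solvable | Convergence to a solution of the shifted problem |
| This paper | Maximally monotone operators, coercivity, no multiplier | Exact order $\min\{d,\log n\}$ |

The proof compares an iterate with its own moving averages at all dyadic time scales. Each scale contributes a bounded amount, which gives $\log n$. The scales that contribute substantially produce vectors with almost nonpositive inner products, and only $O(d)$ such vectors fit in $\mathbb R^d$.

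Several ingredients have precedents. Lemma 2.2 is related to the transportation formula [9] and to Zames–Falb multipliers [10, 11]. Lemma 2.3 uses a standard trace–rank argument [12]. The logarithm was suggested by Landau's bound for partial sums of bounded power series [13], and our example is modelled on helices [14].

Section 2 contains the auxiliary lemmas. Section 3 proves the upper and lower bounds and treats problems without a zero. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent, $N_M$ for the normal cone operator of a convex set $M$, and $\nabla a_n=a_n-a_{n-1}$.

**Lemma 2.1** ([15, Chapters 21, 23, 25]).

(i) *A monotone operator $A$ is maximal if and only if $\mathrm{Id}+A$ is surjective. Its resolvent is nonexpansive.*

(ii) *A monotone operator $A$ with nonempty graph has a maximally monotone extension with domain in $\overline{\operatorname{conv}}\operatorname{dom}A$. A maximally monotone operator with bounded domain is surjective.*

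(iii) *The sum of two maximally monotone operators is maximally monotone if one of them has full domain.*

Applying (ii) to the inverse, every finite monotone set lies in the graph of a maximally monotone operator with full domain.

**Definition 2.1** (Moving average). Let $0<h\le1/2$ and $\rho=1-h$. For a sequence $(a_n)_{n\ge1}$ in a vector space, put
$$\bar a_0=0,\qquad \bar a_n=\rho\bar a_{n-1}+ha_n,\qquad \tilde a_n=a_n-\bar a_{n-1}.$$
Then
$$\nabla\bar a_n=h\tilde a_n,\quad \bar a_n=a_n-\rho\tilde a_n\quad(n\ge1),\qquad \nabla a_n=\tilde a_n-\rho\tilde a_{n-1}\quad(n\ge2).\tag{2.1}$$
For a quadratic form $q$, define the *variance* by $\Gamma_0=0$ and $\Gamma_n=\rho\Gamma_{n-1}+h\rho\,q(\tilde a_n)$.

**Lemma 2.2.** *Let a set $\mathcal G$ contain $0$ and all $a_n$, and suppose that $q\ge0$ on $\mathcal G-\mathcal G$. Then $\Gamma_n\ge0$, and*
$$M(t,N):=\frac{\Gamma_t}h+\sum_{n=t+1}^Nq(\tilde a_n)\ge\sum_{n=t+1}^N\Gamma_n\qquad(N\ge t\ge0),\tag{2.2}$$
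$$\sum_{n=t+1}^Nq(\nabla\tilde a_n)\ge-2hM(t,N)-\Gamma_{t-1}\qquad(N>t\ge1).\tag{2.3}$$
*If primes refer to a second parameter $h'$, then*
$$q(\bar a_n-\bar a_n')\ge-\Gamma_n-\Gamma_n'.\tag{2.4}$$

*Proof.* Define random elements of $\mathcal G$ by letting $\xi_0=0$ and letting $\xi_n$ equal $a_n$ with probability $h$ and $\xi_{n-1}$ otherwise. By induction, $\mathbb E\xi_n=\bar a_n$ and $\mathbb E\,q(\xi_n-\bar a_n)=\Gamma_n$. For independent $\xi_n,\xi_n'$,
$$0\le\mathbb E\,q(\xi_n-\xi_n')=q(\bar a_n-\bar a_n')+\Gamma_n+\Gamma_n'.$$
This proves (2.4), and taking $h'=h$ gives $\Gamma_n\ge0$.

Summing $hq(\tilde a_n)=\Gamma_n/\rho-\Gamma_{n-1}\ge\nabla\Gamma_n+h\Gamma_n$ gives (2.2). By (2.1),
$$0\le q(\nabla a_n)=\rho\,q(\nabla\tilde a_n)+hq(\tilde a_n)-h\rho\,q(\tilde a_{n-1}).$$
Divide by $\rho$, sum, and use $M(t-1,N-1)\ge0$ to obtain (2.3). ∎

**Lemma 2.3.** *Let $y_0,\dots,y_J\in\mathbb R^d$, let $\delta_j>0$, and put $F_j=\|y_j\|^2+\delta_j$. Suppose that*
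$$\langle y_i,y_j\rangle\le K\,2^{-|i-j|/2}(F_i+F_j)\quad\text{for all }i,j.$$
*Then there is a set $\mathcal S$ of at most $64Kd$ indices such that*
$$\sum_j\sqrt{F_j}\le34\Big(\sum_{j\in\mathcal S}\|y_j\|+\sum_j\sqrt{\delta_j}\Big).$$

*Proof.* Call $j$ a *peak* if $F_i\le2^{|i-j|/4}F_j$ for all $i$. Given $l$, a maximizer $j$ of $i\mapsto2^{-|i-l|/4}F_i$ is a peak and satisfies $F_l\le2^{-|j-l|/4}F_j$. Since $\sum_{k\in\mathbb Z}2^{-|k|/8}<24$, we have
$$\sum_l\sqrt{F_l}\le24\sum_{j\text{ peak}}\sqrt{F_j}.$$
The stated inequality follows if $\mathcal S$ is the set of peaks with $\|y_j\|^2\ge\delta_j$.

Let $G$ be the Gram matrix of the unit vectors $y_j/\|y_j\|$, $j\in\mathcal S$. For $i,j\in\mathcal S$,
$$F_i+F_j\le2\cdot2^{|i-j|/8}\sqrt{F_iF_j}\le4\cdot2^{|i-j|/8}\|y_i\|\|y_j\|.$$
Thus $G_{ij}\le4K2^{-3|i-j|/8}$, and the positive entries of $G$ sum to at most $32K|\mathcal S|$. The sum of all entries of a Gram matrix is nonnegative, so $\sum|G_{ij}|\le64K|\mathcal S|$. Since $\operatorname{rank}G\le d$ and $|G_{ij}|\le1$,
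$$|\mathcal S|^2=(\operatorname{tr}G)^2\le d\sum G_{ij}^2\le64Kd\,|\mathcal S|.\qquad∎$$

## 3. Main estimates and convergence theorems

### 3.1. A common form of the algorithms

We use the following notation.

- For (1.2): $p_n=y_n$, $s_n=x_n$, $u_n=(z_n-y_n)/\gamma$, $\theta=1$, $\lambda=\gamma$ and $\chi=4\gamma$.
- For (1.3), with $\gamma<\lambda$: $p_n=x_n$, $s_n=y_n$, $\theta=-1$ and $\chi=(1/\gamma-1/\lambda)^{-1}$.

Put $b_n=Bp_n$, $c_n=Cp_n$ and $r_n=\theta p_n+\lambda u_n$. Given $p_{-1},p_0,u_0$, each algorithm is equivalent to the conditions $u_n\in A_1s_n$, $v_n\in A_2p_n$ and
$$u_n+v_n+b_n+c_n-\nabla b_n+\nabla b_{n-1}-\nabla c_n+\gamma^{-1}\nabla p_n+\theta\nabla u_n=0,\tag{3.1}$$
$$s_n-p_n+\nabla r_n=0,\tag{3.2}$$
for $n\ge1$. In particular, $a_n=(p_n,s_n,u_n,v_n,b_n,c_n)$ belongs to
$$\mathcal G=\{(p,s,u,v,Bp,Cp):u\in A_1s,\ v\in A_2p\}.$$

We make two standing assumptions. The first is the stepsize condition
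$$\chi\Big(2L+\frac1{2\beta}\Big)<1.\tag{3.3}$$
For (1.2) this is exactly the range in [1], and for (1.3) it contains that range. The second is coercivity: for some $\mu>0$ and all $(p,s,u,v,b,c)\in\mathcal G-\mathcal G$,
$$\mu\|p\|^2\le\langle s,u\rangle+\langle p,v+b+c\rangle+\|s-p\|^2+\|u+v+b+c\|^2.\tag{3.4}$$

**Remark 3.1.** Condition (3.4) holds if $A_2+B+C$ is strongly monotone. It also holds if $A_1$ is strongly monotone, because $\|p\|^2\le2\|s\|^2+2\|s-p\|^2$. Section 4 verifies it for the Minkowski sum problem.

From now on, $\kappa$ denotes positive constants depending only on $L,\beta,\mu,\gamma,\lambda$. The same applies to constants implicit in $O(\cdot)$.

### 3.2. The upper bound

Fix $x^\circ\in\operatorname{dom}A_1\cap\operatorname{dom}A_2$, $u^\circ\in A_1x^\circ$ and $v^\circ\in A_2x^\circ$. Set
$$g=u^\circ+v^\circ+Bx^\circ+Cx^\circ,\qquad D=\|p_0-x^\circ\|+\|p_{-1}-x^\circ\|+\|u_0-u^\circ\|+\|g\|.$$

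For the calculations in this subsection, we subtract $(x^\circ,x^\circ,u^\circ,v^\circ,Bx^\circ,Cx^\circ)$ from the iterates and from $\mathcal G$. Then $0\in\mathcal G$, and the right side of (3.1) becomes $-g$. The translated resolvents are nonexpansive and fix $0$, so $\|a_n\|\le\kappa D$ for $n=1,2,3$.

Apply Definition 2.1 to $(a_n)$. For $n\ge3$, let $\Phi_n$ and $\Psi_n$ be the left sides of (3.1) and (3.2) evaluated on $(\tilde a_n)$. By (2.1), $\Phi_n=\rho\Phi_{n-1}$ and $\Psi_n=\rho\Psi_{n-1}$ for $n\ge4$. Since $\|\tilde a_n-a_n\|\le\kappa hD$ for $n\le3$, it follows that
$$\|\Phi_n\|\le\kappa\rho^n(\|g\|+hD),\qquad\|\Psi_n\|\le\kappa\rho^nhD.\tag{3.5}$$

The following quadratic forms are nonnegative on $\mathcal G-\mathcal G$:
$$q_1=\langle s,u\rangle,\quad q_2=\langle p,v+b\rangle,\quad q_3=\langle p,c\rangle-\beta\|c\|^2,\quad q_4=L^2\|p\|^2-\|b\|^2,$$
$$q_5=q_1+q_2+q_3+\beta\|c\|^2+\|s-p\|^2+\|u+v+b+c\|^2-\mu\|p\|^2.$$
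Let $\Gamma_n$ now be the sum of their five variances, and put
$$R_h^2=hD^2+\|g\|^2,\qquad\varepsilon_n=\|\tilde p_n\|^2+\|\tilde b_n\|^2+\|\tilde c_n\|^2+\|\nabla\tilde u_n\|^2,$$
$$I_t=\|\tilde r_t\|^2+\varepsilon_t+\varepsilon_{t-1}+h^{-1}\big(\Gamma_t+\Gamma_{t-1}+\rho^{2t}R_h^2\big).$$

**Lemma 3.1.** *There is $h_*\in(0,1/12]$, depending only on $L,\beta,\mu,\gamma,\lambda$, such that for $h\le h_*$ and $t\ge3$,*
$$\sup_{n\ge t}\|\tilde r_n\|^2+\sum_{n>t}(\varepsilon_n+\Gamma_n)\le\kappa I_t.\tag{3.6}$$
*Moreover,*
$$\sup_{n\ge1}\|\tilde r_n\|^2+\sum_{n\ge1}\|\tilde p_n\|^2+\sum_{n\ge2}(\varepsilon_n+\Gamma_n)\le\kappa R_h^2/h.\tag{3.7}$$

*Proof.* Fix $\bar N>t$. Write $I=I_t$, and let $M_i(N)$ be the quantity $M(t,N)$ of Lemma 2.2 for $q_i$. For $t<N\le\bar N$, an unmarked sum runs over $t<n\le N$, and $|y|^2=\sum\|y_n\|^2$. Define
$$Z=\max_{t<N\le\bar N}\Big(\|\tilde r_N\|^2+\sum\varepsilon_n+\sum_{i=1}^5M_i(N)\Big),\qquad E=I+hZ+\sqrt{IZ}.$$
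We show that $Z\le\kappa E$ for every $h\le1/2$. By (3.5) and (2.3),
$$\sum_{n\ge t}\|\Phi_n\|^2+\Big(\sum_{n\ge t}\|\Psi_n\|\Big)^2\le\kappa I,\qquad\sum q_i(\nabla\tilde a_n)\ge-\kappa E.\tag{3.8}$$
In particular, $|\nabla\tilde b|^2\le L^2|\nabla\tilde p|^2+\kappa E$.

*Step 1: an energy inequality.* Let
$$Q(a)=\tfrac1\gamma\|p\|^2+2\theta\langle p,u\rangle+\lambda\|u\|^2=\tfrac1\lambda\|r\|^2+\big(\tfrac1\gamma-\tfrac1\lambda\big)\|p\|^2\ge0.$$
Expanding the definitions of $\Phi_n$ and $\Psi_n$ gives
$$\begin{aligned}\langle\Phi_n,\tilde p_n\rangle+\langle\Psi_n,\tilde u_n\rangle={}&\tfrac12\big(Q(\tilde a_n)-Q(\tilde a_{n-1})+Q(\nabla\tilde a_n)\big)+q_1(\tilde a_n)+q_2(\tilde a_n)\\&+q_3(\tilde a_{n-1})+\beta\big\|\tilde c_{n-1}+\tfrac1{2\beta}\nabla\tilde p_n\big\|^2-\tfrac1{4\beta}\|\nabla\tilde p_n\|^2\\&-\langle\tilde p_n,\nabla\tilde b_n\rangle+\langle\tilde p_{n-1},\nabla\tilde b_{n-1}\rangle+\langle\nabla\tilde p_n,\nabla\tilde b_{n-1}\rangle.\end{aligned}$$
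Define the following sum of nonnegative terms:
$$X(N)=\tfrac12Q(\tilde a_N)+M_1(N)+M_2(N)+M_3(N-1)+\beta\sum\big\|\tilde c_{n-1}+\tfrac1{2\beta}\nabla\tilde p_n\big\|^2.$$
Sum the identity over $t<n\le N$. The left side is at most $\kappa\sqrt{IZ}$ by (3.8), and the boundary terms at $t$ are $O(I)$. Young's inequality then gives
$$\begin{aligned}X(N)+\tfrac12\sum Q(\nabla\tilde a_n)&\le\tfrac1{4\beta}|\nabla\tilde p|^2+\langle\tilde p_N,\nabla\tilde b_N\rangle-\sum\langle\nabla\tilde p_n,\nabla\tilde b_{n-1}\rangle+\kappa E\\&\le\big(L+\tfrac1{4\beta}\big)|\nabla\tilde p|^2+\tfrac L2\|\tilde p_N\|^2+\kappa E.\end{aligned}\tag{3.9}$$

*Step 2: the two remaining terms.* Put $X^*=\max_{t<N\le\bar N}X(N)$. We claim that
$$|\nabla\tilde p|^2\le\chi\sum Q(\nabla\tilde a_n)+\kappa E,\qquad\|\tilde p_N\|^2\le2\chi X^*+\kappa E.\tag{3.10}$$
For (1.3), this follows from $\|p\|^2\le\chi Q(a)$.

For (1.2), we have $Q(a)=\|r\|^2/\gamma$ and $\tilde s_n+\gamma\tilde u_n=\tilde r_{n-1}+\Psi_n$. Take squared norms in this identity and in its first difference. Using (3.8) and $q_1(\tilde a_N)\ge-M_1(N-1)$, we obtain
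$$\gamma^2\|\tilde u_N\|^2\le\|\tilde r_{N-1}\|^2+2\gamma M_1(N-1)+\kappa E\le2\gamma X^*+\kappa E,$$
$$\gamma^2|\nabla\tilde u|^2\le|\nabla\tilde r|^2+\kappa E.$$
Here terms with index $t$ are absorbed in $\kappa E$. Now (3.10) follows from $\|p\|^2\le2\|r\|^2+2\gamma^2\|u\|^2$.

*Step 3: coercivity.* By (3.9) and (3.10),
$$X(N)+\Big(\tfrac12-\chi\big(L+\tfrac1{4\beta}\big)\Big)\sum Q(\nabla\tilde a_n)\le\chi LX^*+\kappa E.$$
By (3.3), the coefficient of the sum is positive and $\chi L<1/2$. Maximizing over $N$ gives $X^*\le\kappa E$, and then $\sum Q(\nabla\tilde a_n)\le\kappa E$. Hence each of
$$\|\tilde p_N\|^2,\ \|\tilde r_N\|^2,\ |\nabla\tilde p|^2,\ |\nabla\tilde u|^2,\ |\nabla\tilde b|^2,\ \sum\|\tilde c_{n-1}\|^2,\ M_1(N),\ M_2(N)$$
is at most $\kappa E$. Also,
$$M_3(N)+\tfrac\beta2\|\tilde c_N\|^2\le M_3(N-1)+\tfrac1{2\beta}\|\tilde p_N\|^2\le\kappa E.$$
The definitions of $\Phi_n$ and $\Psi_n$ now give $|\tilde s-\tilde p|^2+|\tilde u+\tilde v+\tilde b+\tilde c|^2\le\kappa E$. The definitions of $q_5$ and $q_4$ yield, in turn,
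$$M_5(N)+\mu|\tilde p|^2\le\kappa E,\qquad M_4(N)+|\tilde b|^2\le\kappa E.$$

Thus $Z\le\kappa(I+hZ+\sqrt{IZ})$, so $Z\le\kappa I$ when $h$ is small enough. Use (2.2) and let $\bar N\to\infty$ to obtain (3.6).

Finally, $\Gamma_2+\Gamma_3\le\kappa hD^2$, so $I_3\le\kappa R_h^2/h$. This gives (3.7). ∎

**Theorem 3.1.** *Assume (3.3) and (3.4), and let $d=\dim\mathcal H\in[1,\infty]$. With $x^\circ,g,D$ as above, the original iterates of (1.2) or (1.3) satisfy:*

(i) *$\|p_n-x^\circ\|+\|s_n-x^\circ\|\le\kappa\big(D+\|g\|\min\{d,\log n\}\big)$ for all $n\ge1$.*

(ii) *$s_n-p_n\to0$.*

(iii) *If $d<\infty$, then $\limsup_n\|p_n-x^\circ\|\le\kappa d\|g\|$.*

*Proof.* We keep the translated variables. By (3.2) and (2.1), $s_n-p_n=-\rho\nabla\tilde r_n-h\tilde r_n$ for $n\ge2$. Taking $h=h_*$ in (3.7) gives $\|s_n-p_n\|\le\kappa D$. For every $h\le h_*$, (3.7) also gives $\nabla\tilde r_n\to0$, and hence
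$$\limsup_n\|s_n-p_n\|\le\kappa\sqrt h\,R_h.$$
Letting $h\to0$ proves (ii).

Fix $h_0\le h_*$, and put $R=R_{h_0}$, $h_j=2^{-j}h_0$ and $\rho_j=1-h_j$. A superscript $j$ refers to the parameter $h_j$. We shall prove
$$\|p_n\|\le\|\tilde p_n^0\|+\kappa\big(R+\|g\|\min\{d,\log n\}\big)\qquad(n\ge1/h_0).\tag{3.11}$$
With $h_0=h_*$, this and (3.7) give (i) for $n\ge1/h_*$. Smaller $n$ are covered by (3.7) and $p_n=\tilde p_n+h\sum_{l<n}\tilde p_l$. Since $\tilde p_n^0\to0$, letting first $n\to\infty$ and then $h_0\to0$ gives (iii).

*Step 1: the bound by $\log n$.* Choose $J\ge0$ with $1\le nh_J<2$. By (2.1),
$$p_n-\tilde p_n^J=h_J\sum_{l=1}^{n-1}\tilde p_l^J,\qquad\tilde p_n^j-\tilde p_n^{j-1}=h_j\sum_{l=1}^{n-1}\rho_{j-1}^{\,n-1-l}\,\tilde p_l^j.\tag{3.12}$$
By Cauchy–Schwarz and (3.7), the first expression has norm at most $\kappa R$, and the second at most $\kappa(\sqrt{h_j}D+\|g\|)$. Summing over $1\le j\le J\le\log_2n$ proves (3.11) with $\log n$ in place of the minimum.

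*Step 2: choice of a time.* Suppose now that $d<\infty$. For an integer $t\in[n/4,n/2]$ and $0\le j\le J$, set
$$y_j=\sqrt{h_j}\,\tilde r_t^j,\qquad\delta_j=\varepsilon_t^j+\varepsilon_{t-1}^j+\Gamma_t^j+\Gamma_{t-1}^j+\frac{R^2}{nh_j},\qquad F_j=\|y_j\|^2+\delta_j.$$
We may assume $R>0$, since otherwise all iterates vanish. By (3.7), the mean of $\delta_j$ over these $t$ is at most $\kappa R^2/(nh_j)$. Since $\sum_{j\le J}(nh_j)^{-1/2}<4$, we can fix $t$ such that
$$\sum_j\sqrt{\delta_j}\le\kappa R.\tag{3.13}$$

We have $\rho_j^{2t}\le2/(nh_j)$, so $h_jI_t^j\le2F_j$. Split the second sum in (3.12) after $l=t$. Applying (3.7) to the first part and (3.6) to the second gives
$$\|\tilde p_n^j-\tilde p_n^{j-1}\|\le\kappa\big(e^{-nh_j}R+\sqrt{F_j}\big).$$
Therefore
$$\|p_n\|\le\|\tilde p_n^0\|+\kappa R+\kappa\sum_j\sqrt{F_j}.\tag{3.14}$$

*Step 3: comparison of two scales.* Subtract the equations for $\tilde a$ from those for $a$ at time $t+1$. At each scale, (2.1) gives
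$$\bar s_t-\bar p_t=-h\tilde r_t-\Psi_{t+1},$$
$$\bar u_t+\bar v_t+\bar b_t+\bar c_t=-g-\Phi_{t+1}+h\big(\tilde b_t-\tilde b_{t-1}+\tilde c_t-\gamma^{-1}\tilde p_t-\theta\tilde u_t\big).$$
By (3.5), $\|\Phi_{t+1}^j\|\le\kappa\sqrt{\delta_j}$ and $\|\Psi_{t+1}^j\|\le\kappa D/n\le\kappa R/\sqrt n$.

Fix $i,j$. Write $(p,s,u,v,b,c)=\bar a_t^i-\bar a_t^j$ and $F=F_i+F_j$. The preceding formulas and $\bar a_t=a_t-\rho\tilde a_t$ imply
$$\|p\|+\|u+v+b+c\|\le\kappa\sqrt F,$$
$$s-p=h_j\tilde r_t^j-h_i\tilde r_t^i+O(R/\sqrt n),\qquad\lambda u=\rho_j\tilde r_t^j-\rho_i\tilde r_t^i+O(\sqrt F).$$
Applying (2.4) to $q_1,q_2,q_3$ gives
$$\langle s-p,u\rangle+\langle p,u+v+b+c\rangle\ge-F.$$
Substitute the expressions above. Since $R\|\tilde r_t^l\|/\sqrt n\le\sqrt{\delta_l}\,\|y_l\|\le F_l$ for $l=i,j$, all error terms are $O(F)$. Hence
$$\langle h_j\tilde r_t^j-h_i\tilde r_t^i,\ \rho_j\tilde r_t^j-\rho_i\tilde r_t^i\rangle\ge-\kappa F.$$
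Expanding gives $(h_i\rho_j+h_j\rho_i)\langle\tilde r_t^i,\tilde r_t^j\rangle\le\kappa F$, and so
$$\langle y_i,y_j\rangle\le\kappa\,2^{-|i-j|/2}(F_i+F_j).$$

By (3.7), $\|y_j\|\le\kappa(\sqrt{h_j}D+\|g\|)$. Lemma 2.3 and (3.13) now yield $\sum_j\sqrt{F_j}\le\kappa(R+d\|g\|)$. Together with (3.14), this proves (3.11). ∎

### 3.3. The lower bound

We first construct the dual trajectory. It consists of $J$ rotations with dyadic periods. Each starts with radius zero, grows, and is slightly damped as a prescribed time $N$ approaches.

**Lemma 3.2.** *There are absolute constants $k_0>0$ and $k_1\ge80$ with the following property. Let $J\ge1$ and $N\ge k_18^J$ be integers, and put*
$$T=\frac N{1-2^{-J}},\qquad\ell_n=\log\frac T{T-n}.$$
*Then there are $\zeta_0=0,\zeta_1,\dots,\zeta_N\in\mathbb R^{3J}$ such that, for $1\le m,n\le N$,*
$$-\langle\nabla\zeta_n-\nabla\zeta_m,\zeta_n-\zeta_m\rangle\ge k_0(\ell_n-\ell_m)^2,\tag{3.15}$$
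$$-\langle\nabla\zeta_n,\zeta_n\rangle\ge k_0\ell_n^2-k_1.\tag{3.16}$$

*Proof.* In this proof $k$ denotes absolute constants. Let $\eta\in(0,1/80]$ be fixed below, and suppose that $N\ge8^J/\eta$. Put
$$\tau_n=T-n,\qquad T_j=2^{j-J}T\quad(1\le j\le J),\qquad\psi(x)=\min\{x^{-1/4},x^{-2}\}.$$
Note that $\int_0^\infty\psi=7/3$, and that all $\tau_n$ and $T_j$ are at least $4^J/\eta$.

Identify $\mathbb R^{3J}$ with $(\mathbb R\times\mathbb C)^J$. In block $j$, suppressing the index $j$, define
$$\alpha_n=\frac\eta{T_j}\psi\Big(\frac{\tau_n}{T_j}\Big),\qquad w_0=1,\qquad w_n=\frac{w_{n-1}}{1+\alpha_n+\mathrm i/T_j},$$
$$f_n=e^{-n/T_j},\qquad\hat w_n=(1-f_n^2)w_n,\qquad\zeta_n^j=\sqrt{T_j}\,\big(15(1-f_n),\hat w_n\big).$$
The numbers $\alpha_n$ increase with $n$ and satisfy $T_j^{-2}\le\alpha_n\le1$. Therefore
$$|w_n|\le1,\qquad0\le|w_{n-1}|^2-|w_n|^2\le4\alpha_n.$$

For $0\le m<n\le N$, put $x=\tau_n/T_j$ and $x'=\tau_m/T_j$. Since $\psi$ decreases and $\psi(2y)\ge\psi(y)/4$,
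$$S:=\sum_{l=m+1}^n\alpha_l\le4\eta\int_x^{x'}\psi.\tag{3.17}$$
Taking $m=0$ gives $|w_n|^2\ge1/2$. Hence $|\hat w_n|\ge2/5$ whenever $n>T/2$. We also have
$$\nabla(1-f_n)=(e^{1/T_j}-1)f_n,\qquad\nabla\hat w_n=-(\alpha_n+\mathrm i/T_j)\hat w_n+(e^{2/T_j}-1)f_n^2w_{n-1}.\tag{3.18}$$

*Step 1: one block.* Let $1\le m<n\le N$, and let $\Pi_j$ be the contribution of block $j$ to the left side of (3.15). The real coordinate contributes at least $225(f_m-f_n)^2$. Multiplication by $\mathrm i/T_j$ contributes zero.

Since $|\hat w_m|^2-|\hat w_n|^2\le4S$, the damping contributes
$$\begin{aligned}&\tfrac{T_j}2(\alpha_n+\alpha_m)|\hat w_n-\hat w_m|^2-\tfrac{T_j}2(\alpha_n-\alpha_m)\big(|\hat w_m|^2-|\hat w_n|^2\big)\\&\qquad\ge\tfrac\eta2\psi(x)|\hat w_n-\hat w_m|^2-2\eta\big(\psi(x)-\psi(x')\big)S.\end{aligned}$$

Put $\nu=1-f_n/f_m$. Both $|w_n-w_m|$ and $|w_{n-1}-w_{m-1}|$ are at most $\min\{2,(n-m)/T_j\}+S\le3\nu+S$. Thus
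$$|f_n^2w_{n-1}-f_m^2w_{m-1}|\le f_m^2(5\nu+S),\qquad|\hat w_n-\hat w_m|\le5\nu+S.$$
As $T_j(e^{2/T_j}-1)\le4$, the last term of (3.18) contributes at least $-200(f_m-f_n)^2-8S^2$. Altogether,
$$\Pi_j\ge25(f_m-f_n)^2+\tfrac\eta2\psi(x)|\hat w_n-\hat w_m|^2-2\eta\big(\psi(x)-\psi(x')\big)S-8S^2.\tag{3.19}$$

*Step 2: the negative terms.* Put
$$\Lambda=\tau_m/\tau_n=x'/x,\qquad\sigma=1-1/\Lambda,\qquad G=\Lambda^{1/4}\sigma^2.$$
These numbers do not depend on $j$. From $\psi(x')\ge\Lambda^{-2}\psi(x)$ we obtain $\psi(x)-\psi(x')\le2\sigma x^{-1/4}$.

Bounding $\psi(y)$ in turn by $y^{-1/4}$, $y^{-1}$ and $y^{-5/4}$, and using $\min\{\log\Lambda,7/3\}\le3\sigma$, gives
$$\int_x^{x'}\psi\le4\sigma\min\{x'^{3/4},1,x^{-1/4}\}.$$
By (3.17), the two negative terms in (3.19) have total size at most
$$k\eta^2\sigma^2x^{-1/4}\min\{x'^{3/4},1\}=k\eta^2G\min\{x'^{1/2},x'^{-1/4}\}.$$
As $j$ varies, $x'$ runs through a geometric progression with ratio $1/2$. The sum of these bounds is therefore at most $k\eta^2G$.

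*Step 3: the positive terms.* If $n\le T/2$, then $\Lambda\le2$, and in block $J$ we have $f_m-f_n\ge\sigma/4$. The first term in (3.19) is then at least $G$.

If $n>T/2$, choose $j$ with $\tau_m\le T_j\le2\tau_m$. Then $\psi(x)\ge\Lambda^{1/4}$. The angle between $\hat w_m$ and $\hat w_n$ is
$$\vartheta=\sum_{l=m+1}^n\arctan\frac1{T_j(1+\alpha_l)}\in[\sigma/8,1].$$
Hence $|\hat w_n-\hat w_m|\ge|\hat w_n|\sin\vartheta\ge\sigma/40$. The second term in (3.19) is then at least $\eta G/3200$.

In both cases $\sum_j\Pi_j\ge(\eta/3200-k\eta^2)G$. Fix $\eta$ so that this coefficient is positive. Since $\ell_n-\ell_m=\log\Lambda\le8\Lambda^{1/8}\sigma=8\sqrt G$, we obtain (3.15).

*Step 4: comparison with the origin.* By (3.18),
$$-\langle\nabla\zeta_n^j,\zeta_n^j\rangle\ge\eta\,\psi(\tau_n/T_j)|\hat w_n|^2-500f_n(1-f_n).$$
Moreover, $\sum_jf_n(1-f_n)\le\sum_j\min\{n/T_j,T_j/n\}\le4$. If $n>T/2$, the positive term in block $J$ is at least $\frac4{25}\eta e^{\ell_n/4}\ge\eta\ell_n^2/200$. Otherwise $\ell_n\le1$. This proves (3.16) for suitable $k_0$ and $k_1\ge1/\eta$. ∎

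**Theorem 3.2.** *Fix either algorithm and its parameters. There is $\kappa_0>0$ with the following property. Let $d\ge4$ and $N\ge8k_1$ be integers, and let $\mathbf e$ be the first unit vector of $\mathbb R^d$. Set*
$$A_2=N_{\mathbb R\mathbf e},\qquad B=0,\qquad C=\beta^{-1}\mathrm{Id}.$$
*Then there is a maximally monotone $A_1$ on $\mathbb R^d$, with full domain and $\mathbf e\in A_1\mathbf e$, such that:*

(i) *Problem (1.1) has a unique solution, of norm at most $2+\beta$.*

(ii) *With zero initial values, $\|p_N\|\ge\kappa_0\min\{d,\log N\}$.*

In these examples, Theorem 3.1 applies with $\mu=1/\beta$, $x^\circ=u^\circ=\mathbf e$ and $v^\circ=0$. Thus $\|g\|=1+1/\beta$ and $D=4+1/\beta$ for all $d$ and $N$, and its bound is sharp up to a constant factor.

*Proof.* Let $J=\min\{\lfloor(d-1)/3\rfloor,\lfloor\log_8(N/k_1)\rfloor\}\ge1$. Regard the sequence of Lemma 3.2 as lying in $\mathbb R^{d-1}$. For constants $\eta_1,\eta_2>0$, put $\phi_n=\eta_1\ell_n$ for $0\le n\le N$ and $\phi_n=0$ for $n<0$. Define
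$$p_n=(\phi_n+\theta\nabla\phi_n,\ 0),\qquad u_n=\big(-\beta^{-1}\phi_{n-1}-\gamma^{-1}\nabla\phi_n,\ \eta_2\zeta_n\big).$$
Then $p_{-1}=p_0=u_0=0$. Define $v_n$ and $s_n$ by (3.1) and (3.2). Substitution shows that the first coordinate of $v_n$ vanishes, so $v_n\in A_2p_n$.

The last $d-1$ coordinates of $s_n$ are $-\lambda\eta_2\nabla\zeta_n$. The first coordinates of $s_n$ and $u_n$ are fixed linear combinations of $\phi_n,\phi_{n-1},\phi_{n-2}$. Since $\phi$ is nondecreasing and convex,
$$0\le\phi_{n-i}-\phi_{m-i}\le\phi_n-\phi_m\qquad(m<n,\ i\ge0).$$
Use Lemma 3.2 and the inequality $(a-1)(b-1)\ge\frac12(1-a^2-b^2)$. For $1\le m,n\le N$, they give
$$\langle s_n-s_m,u_n-u_m\rangle\ge(\lambda\eta_2^2k_0-\kappa\eta_1^2)(\ell_n-\ell_m)^2,$$
$$\langle s_n-\mathbf e,u_n-\mathbf e\rangle\ge\tfrac12-\lambda\eta_2^2k_1+(\lambda\eta_2^2k_0-\kappa\eta_1^2)\ell_n^2.$$
Choose $\eta_2^2=1/(2\lambda k_1)$ and then $\eta_1$ small, independently of $d$ and $N$. The finite set
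$$\{(\mathbf e,\mathbf e)\}\cup\{(s_n,u_n):1\le n\le N\}$$
is then monotone. Extend it to a maximally monotone operator $A_1$ with full domain. By Section 3.1, our sequences are the first $N$ iterates of the algorithm. Moreover,
$$\|p_N\|\ge\phi_{N-1}\ge\eta_1\Big(J\log2-\frac1{T-N}\Big)\ge\frac{\eta_1J}2.$$
This proves (ii).

By Lemma 2.1, $A_1+A_2+C$ is surjective. It is $\beta^{-1}$-strongly monotone, and its value at $\mathbf e$ contains $(1+\beta^{-1})\mathbf e$. Its unique zero therefore lies within distance $1+\beta$ of $\mathbf e$, which proves (i). ∎

### 3.4. Problems without a zero

**Theorem 3.3.** *Assume (3.3) and (3.4), and let $0\in\overline{\operatorname{ran}}(A_1+A_2+B+C)$. Then there is exactly one $\bar x$ such that $(\bar x,0)$ lies in the norm closure of the graph of the sum. For (1.2) and (1.3), the following hold.*

(i) *If $\dim\mathcal H<\infty$, then $x_n\to\bar x$ and $y_n\to\bar x$ from every starting point.*

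(ii) *In every Hilbert space, $\|x_n\|+\|y_n\|=o(\log n)$.*

(iii) *The bound in (ii) is optimal. For every positive sequence $\nu_n\to0$, there is a problem on $\ell^2$ with $B=0$, $C=\beta^{-1}\mathrm{Id}$ and $\operatorname{ran}(A_1+A_2+C)$ dense, whose iterates from zero satisfy*
$$\limsup_n\frac{\|p_n\|}{\nu_n\log n}=\infty.$$

*Proof.* Take $g_k\in(A_1+A_2+B+C)x_k^\circ$ with $g_k\to0$. By (3.4),
$$\mu\|x_k^\circ-x_l^\circ\|^2\le\langle x_k^\circ-x_l^\circ,g_k-g_l\rangle+\|g_k-g_l\|^2.$$
Hence $(x_k^\circ)$ converges to a limit $\bar x$, which does not depend on the chosen sequence.

For each $k$, Theorem 3.1 gives $\limsup_n\|p_n\|/\log n\le\kappa\|g_k\|$. In finite dimension it also gives $\limsup_n\|p_n-x_k^\circ\|\le\kappa d\|g_k\|$. Letting $k\to\infty$ and using $s_n-p_n\to0$ proves (i) and (ii).

For (iii), choose increasing integers $N_k\ge8k_1$ with $\nu_{N_k}\le4^{-k}$. Take the examples $A_1^{(k)},\mathbf e_k$ of Theorem 3.2 for these $N_k$ and dimensions $d_k\ge\log N_k$. On the Hilbert sum $\mathcal H=\bigoplus_k\mathbb R^{d_k}$, define
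$$u\in A_1x\iff2^ku^{(k)}\in A_1^{(k)}(2^kx^{(k)})\ \text{ for all }k.$$

Let $\mathbf e=(2^{-k}\mathbf e_k)_k$. The block resolvents are nonexpansive and together send $2\mathbf e$ to $\mathbf e$. They therefore define a map on all of $\mathcal H$, so $A_1$ is maximally monotone.

Let $A_2$ be the normal cone operator of the closed span of the $\mathbf e_k$. The range of $A_1+A_2+C$ contains every vector that differs from $(1+\beta^{-1})\mathbf e$ in finitely many blocks, so it is dense. The algorithm acts blockwise, and hence
$$\|p_{N_k}\|\ge2^{-k}\kappa_0\log N_k\ge2^k\kappa_0\,\nu_{N_k}\log N_k.\qquad∎$$

**Remark 3.2.** For $B=C=0$, (1.2) is the Douglas–Rachford algorithm. Every $\gamma>0$ then satisfies (3.3) for suitable $L$ and $\beta$. So Theorems 3.1 and 3.3(i)–(ii) apply whenever $A_1$ or $A_2$ is strongly monotone. The lower bounds also carry over: move $\beta^{-1}\mathrm{Id}$ from $C$ into $A_2$, and replace $\beta^{-1}\phi_{n-1}$ by $\beta^{-1}\phi_n$ in the definition of $u_n$.

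## 4. Applications

**Problem 4.1.** On a real Hilbert space $H$, let $\mathcal A_1,\dots,\mathcal A_m$ be maximally monotone, let $\mathcal B$ be monotone and $L$-Lipschitz, and let $\mathcal C$ be $\beta$-cocoercive. Find a zero of $\mathcal T=\sum_i\mathcal A_i+\mathcal B+\mathcal C$.

As in [1, Section 4], choose weights $\omega_i>0$ with sum one, and equip $H^m$ with the inner product $\sum_i\omega_i\langle\mathbf x_i,\mathbf y_i\rangle$. Let $V$ be the diagonal, let $A=\prod_i\omega_i^{-1}\mathcal A_i$, and let $B$ and $C$ apply $\mathcal B$ and $\mathcal C$ componentwise.

The *product-space algorithms* are (1.2) with $(A_1,A_2)=(N_V,A)$ and (1.3) with $(A_1,A_2)=(A,N_V)$. In both, $x_n=(\mathbf x_n,\dots,\mathbf x_n)$ for $n\ge1$. We continue to assume (3.3).

**Theorem 4.1.** *Suppose that $\mathcal B+\mathcal C$ is $\mu$-strongly monotone or, more generally, that the product-space operators satisfy (3.4).*

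(i) *If $0\in\mathcal A_i0$ for all $i$ and the initial values are zero, then*
$$\|\mathbf x_n\|\le\kappa\,\|\mathcal B0+\mathcal C0\|\min\{m\dim H,\log(n+1)\},$$
*where $\kappa$ is independent of $m$, the weights and the operators $\mathcal A_i$.*

(ii) *If $\dim H<\infty$ and $0\in\overline{\operatorname{ran}}\,\mathcal T$, then $\mathbf x_n$ converges, from every starting point, to the unique zero of the graph closure of $\mathcal T$.*

*Proof.* Since $V^\perp$ consists of the vectors with weighted mean zero, $\mathbf g\in\mathcal T\mathbf x$ implies
$$(\mathbf g,\dots,\mathbf g)\in(A+N_V+B+C)(\mathbf x,\dots,\mathbf x).$$
For (i), apply Theorem 3.1 with $x^\circ=u^\circ=v^\circ=0$, so that $D=\|g\|=\|\mathcal B0+\mathcal C0\|$. For (ii), apply Theorem 3.3. ∎

We return to the example of the introduction. Let $M_1,\dots,M_m\subset\mathbb R^d$ be closed convex sets containing $0$, let $M=\sum_iM_i$, and let $f\in\mathbb R^d$. The formulation in [1, Section 5] is Problem 4.1 on $\mathbb R^d\times\mathbb R^d$ with
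$$\mathcal A_i(x,y)=\{0\}\times N_{M_i}^{-1}y,\qquad\mathcal B(x,y)=(y,-x),\qquad\mathcal C(x,y)=(x-f,0).$$

**Theorem 4.2.** *Whether or not $M$ is closed, the product-space algorithms started at zero satisfy $\sup_n\|\mathbf x_n\|\le\kappa\,md\,\|f\|$, where $\kappa$ depends only on the stepsizes. If $f$ is a limit of points that have a nearest point in $M$, then the first component of $\mathbf x_n$ converges to the projection of $f$ onto $\overline M$.*

*Proof.* Take $(p,s,u,v,b,c)\in\mathcal G-\mathcal G$ and put $w=u+v+b+c$. Denote first and second components by one and two primes, and let $P$ be the projection onto the diagonal of $(\mathbb R^d)^m$. Monotonicity gives
$$\langle s,u\rangle+\langle p,v+b+c\rangle\ge\|p'\|^2.$$
Since $P(u'+v')=0$, we have $Pp''=Pw'-Pp'$. One of $s$ and $p$ lies in $V$, so $\|p''-Pp''\|\le\|s-p\|$. Therefore
$$\|p\|^2\le3\|p'\|^2+2\|w\|^2+\|s-p\|^2.$$
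Thus (3.4) holds with $\mu=1/3$, and Theorem 4.1(i) gives the bound.

Suppose that $f_k\to f$ and that $\xi_k\in M$ is nearest to $f_k$. In any decomposition of $\xi_k$, the vector $f_k-\xi_k$ is normal to each $M_i$ at the corresponding summand. Hence $(f_k-f,0)\in\mathcal T(\xi_k,f_k-\xi_k)$. The points $\xi_k$ converge to the projection of $f$ onto $\overline M$, so Theorem 4.1(ii) completes the proof. ∎

## 5. Conclusions

For coercive four-operator inclusions, cancellation between the two set-valued operators can enlarge the primal iterates of (1.2) and (1.3) by a factor of exact order $\min\{d,\log n\}$. Approximate solvability is enough for primal convergence in finite dimension. In infinite dimension it does not even imply boundedness.

The lower bounds use $B=0$, so they apply to all three algorithms of [1]. The upper bounds cover the reflected-forward variant only for affine $B$. We do not claim that the dimension factors in Section 4 are optimal for those special problems.

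## References

[1] J. Chen, Y. Tang, Four-operator splitting algorithms for solving monotone inclusions, arXiv:2204.07947 (2022).

[2] J. Rieger, M. K. Tam, Backward-forward-reflected-backward splitting for three operator monotone inclusions, *Appl. Math. Comput.* 381 (2020).

[3] E. K. Ryu, B. C. Vũ, Finding the forward-Douglas–Rachford-forward method, *J. Optim. Theory Appl.* 184 (2020).

[4] M. Morin, S. Banert, P. Giselsson, Nonlinear forward-backward splitting with momentum correction, *Set-Valued Var. Anal.* 31 (2023).

[5] D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions, *Math. Oper. Res.* 42 (2017).

[6] H. H. Bauschke, P. L. Combettes, A Dykstra-like algorithm for two monotone operators, *Pac. J. Optim.* 4 (2008).

[7] E. K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, *Comput. Optim. Appl.* 74 (2019).

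[8] R. S. Burachik, B. I. Caldwell, C. Y. Kaya, W. M. Moursi, M. Saurette, On the Douglas–Rachford and Peaceman–Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers, arXiv:2201.06661.

[9] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[10] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).

[11] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[12] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

[13] E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, *Arch. Math. Phys.* 21 (1913).

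[14] J.-P. Kahane, Hélices et quasi-hélices, in *Mathematical Analysis and Applications, Part B*, Academic Press, 1981.

[15] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
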